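# ON THE LIMITS OF SHARING HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the components of a constraint network can share their hidden variables. Take $l$ tables, each with $t\le 2^{n-1}$ Boolean tuples of length $n$, and impose each table on $m$ blocks of variables, all blocks being disjoint. For constraints of fixed arity $r\ge2$ and domains of size $k\ge3$, we show that the least total number of variables needed to represent the resulting relation is

$$lmn+\frac{l\,m^{1-1/r}(nt)^{1/r}}{k},$$

up to a factor polylogarithmic in $lmnt$. The upper bound holds for all tables, and the lower bound for almost all. Thus unrelated random tables can share almost nothing, although a much smaller network would have enough links to store them. The lower bound extends, with $r=2$, to nondeterministic AND/OR/NOT circuits of unbounded fan-in and depth, and to CNF encodings. The same method shows that almost every system of $n/2$ parity checks on $n$ bits needs $\Omega(n^{1+1/r}/\log n)$ hidden variables of bounded domain size. Up to logarithmic factors, some single threshold constraints need as many.

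Topic: Knowledge representation.
Subtopic: constraint networks, circuit complexity.

## 1. Introduction

Hidden variables allow pairwise constraints to express any relation. Dechter [4] showed that about $t/(k-2)$ hidden variables with $k\ge3$ values suffice for a relation with $t$ tuples. For a relation assembled from smaller components she proposed giving each component its own hidden variables, so that they cannot interfere. This is the usual way to encode a problem with many constraints. It raises a basic question about distributed representations: can the same hidden units do several jobs at once?

There are good reasons to expect that they can. A binary network with $V$ variable values has about $V^2$ possible links. When $l$ equal networks are placed side by side, only a $1/l$ fraction of the possible links is used, and a network smaller by a factor $\sqrt l$ would have room for the same information. When the components are copies of one table, there is no additional information to store at all. Indeed, Uhlig [12] proved that circuits of fan-in two can evaluate $2^{o(n/\log n)}$ copies of a typical $n$-bit function at asymptotically the cost of one.

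We determine, up to logarithmic factors, how much sharing is possible for typical tables on disjoint blocks. For binary constraints, 3-valued variables and tables with $2^{n-1}$ tuples, the numbers of variables are as follows, with logarithmic factors omitted.

| | Separate networks | Counting lower bound | True value |
|---|---|---|---|
| $l$ unrelated tables | $l\,2^{n/2}$ | $\sqrt l\,2^{n/2}$ | $l\,2^{n/2}$ |
| $m\le 2^n$ copies of one table | $m\,2^{n/2}$ | $2^{n/2}$ | $\sqrt m\,2^{n/2}$ |

In both cases the square of the network's size is the amount of information stored, multiplied by the number of table entries that must be consulted simultaneously. The lower bounds put no restriction on the topology of the network or on its number of constraints.

The closest earlier work is by Krapivin, Przybocki and Subercaseaux [8], who count the clauses of CNF encodings. They determine the worst-case cost of a single table. They also encode $m$ copies of an $n$-bit function with about $\sqrt{m2^n}$ clauses, and use this to translate data structures into CNF. Their superlinear lower bounds come from counting descriptions, which cannot detect any dependence on $m$. Our main contribution is the lower bound, which shows in particular that their factor $\sqrt m$ is necessary. Our construction follows the same plan as theirs, adapted to arity $r$ and domain size $k$. It is also related to the batch codes of [6].

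The lower bound rests on covering a dense network by sparse ones. The branching procedure we use is that of the sparsification lemma of Impagliazzo, Paturi and Zane [5]; see [2] for a sharper analysis and [7] for an earlier version for graphs. In [5] it is combined with counting to obtain lower bounds for depth-three circuits. We apply it with a number of pieces that is exponential only in the number of components, and this choice produces tight exponents. The final counting step resembles cell sampling in data structures [9].

Section 2 gives definitions and states the main theorem. Section 3 develops the covering, section 4 proves the lower bounds, and section 5 presents the matching scheme. Section 6 treats networks of gates, section 7 gives examples, and section 8 concludes.

## 2. Definitions and preliminaries

A **network** has $N$ Boolean **visible** variables, any number of **hidden** variables with finite domains, and a set of constraints. It is **$r$-ary** if each constraint involves at most $r$ variables. It **represents** the projection of its set of solutions on the visible variables.

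A **point** is a pair consisting of a variable and one of its values. The **weight** $V$ of a network is its number of points. A **nogood** is a nonempty set of at most $r$ points, on distinct variables, that some constraint forbids. A solution is therefore a choice of one point per variable that contains no nogood.

Let $U(\pi)$ be the least number of variables, visible and hidden, in an $r$-ary network that represents $\pi$ and has domains of size at most $k$. Such a network has weight at most $kU(\pi)$. Throughout, $r\ge2$ is fixed, constants may depend on $r$ only, and logarithms are binary.

We write $\rho\times\rho'$ for the relation that imposes $\rho$ and $\rho'$ on disjoint blocks of variables, and $\rho^m$ for the product of $m$ copies of $\rho$. Let $\rho_1,\dots,\rho_l\subseteq\{0,1\}^n$ have $t$ tuples each, where $1\le t\le2^{n-1}$. Our object of study is

$$\pi=\rho_1^m\times\cdots\times\rho_l^m .$$

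It has $M=lm$ blocks and $N=nM$ variables. The tables are called **random** if they are independent, uniformly chosen $t$-element subsets of $\{0,1\}^n$. Put

$$\beta=\log(2^n/t),\qquad \lambda=\log(2lmnt),\qquad E=l\,m^{1-1/r}(\beta t)^{1/r}.$$

Since $\beta\ge1$, we have $n=\beta+\log t\le\beta\lambda$. The function $t(n-\log t)$ is concave and is at least $n$ at both ends of the range of $t$, so $\beta t\ge n$. Finally, $\log(2E)\le\lambda$.

**Theorem 1:** There are constants $c,C>0$ such that the following holds for all $k\ge3$, all $l,m,n\ge1$ and $1\le t\le2^{n-1}$. Let

$$\Phi=lmn+\frac{l\,m^{1-1/r}(nt)^{1/r}}{k}.$$

(a) For all tables, $U(\pi)\le C\lambda\Phi$.

(b) For random tables, $U(\pi)\ge c\,\Phi/\lambda^{1+1/r}$ with probability at least $1-2^{-n/4}$.

The first term of $\Phi$ counts the visible variables. Once the second term exceeds the first by a large enough multiple of $\lambda^{1+1/r}$, the theorem estimates the number of hidden variables itself. The proof is completed in section 5.

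## 3. Covering a network by sparse networks

A set is **free** of a family of sets if it contains no member of the family. The next lemma is the sparsification lemma of [5] with thresholds $\Delta,\Delta^2,\dots$. We include the proof because we need the exact exponent of $\Delta$.

**Lemma 1:** Let $F$ be a family of nonempty subsets, of size at most $r$, of a set of $V\ge2$ points. Let $\Delta\ge1$ be real. There is a list of at most $V^{r3^rV/\Delta}$ families such that:

(i) each family consists of at most $rV\Delta^{r-1}$ nonempty subsets of members of $F$;

(ii) a set is free of $F$ if and only if it is free of some family in the list.

**Proof:** We grow a binary tree of families, always retaining only the inclusion-minimal members. The root is $F$. In a family $G$, call a pair $(H,j)$ with $1\le|H|<j\le r$ **heavy** if at least $\Delta^{j-|H|}$ members of size $j$ contain $H$.

If there is no heavy pair, $G$ is a leaf. Otherwise choose a heavy pair with $j$ least and, subject to that, $|H|$ greatest. The **heart step** adds $H$ to $G$. The **petal step** instead adds $S\setminus H$ for every member $S\supseteq H$ of size $j$. These two steps give the two children of $G$.

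A set free of either child is free of $G$. Conversely, let $I$ be free of $G$. If $H\not\subseteq I$, then $I$ is free of the first child, and otherwise it is free of the second.

An added set is a proper subset of a current member, so it contains no current member. Every former member does contain one. Hence no set is added twice along a path, and a path has at most $V^{r-1}$ steps. The leaves therefore satisfy (ii). A leaf has no heavy pair $(\{v\},j)$, so it has at most $V\Delta^{j-1}$ members of size $j$. This gives (i).

It remains to count the leaves. Fix a path. We claim that at every moment, for $1\le|H|<i$,

$$\text{at most }2\Delta^{i-|H|}\text{ current members of size }i\text{ contain }H\text{ and were added along the path.}\tag{1}$$

This number can grow only in a step that adds sets of size $i$. Such a step uses a pair $(H_0,j)$ with $j>i$. By the minimality of $j$, fewer than $\Delta^{i-|H|}$ members of size $i$ contain $H$ before the step. A heart step adds only one set. In a petal step we have $i=j-|H_0|$, and an added set can contain $H$ only if $H\cap H_0=\emptyset$. In that case $(H_0\cup H,j)$ is not heavy, by the maximality of $|H_0|$, so fewer than $\Delta^{i-|H|}$ added sets contain $H$. This proves (1).

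Let $a_i$ be the number of sets of size $i$ added along the path. Each either survives to the leaf or is removed when one of its proper subsets is added. By (1),

$$a_i\le V\Delta^{i-1}+2\sum_{d<i}a_d\,\Delta^{i-d}.$$

Induction gives $a_i\le3^{i-1}V\Delta^{i-1}$. A petal step that adds sets of size $i$ adds at least $\Delta^i$ of them. The path therefore has at most $\sum_{i<r}3^{i-1}V/\Delta\le3^rV/\Delta$ petal steps.

A leaf is determined by the positions of the petal steps on its path. So there are at most $(V^{r-1}+1)^{3^rV/\Delta}\le V^{r3^rV/\Delta}$ leaves. □

The essential feature of the following corollary is that the class $\mathcal C$ is fixed before the network is chosen.

**Corollary 1:** There is a constant $c_0$ with the following property. For all $N$, $W>0$ and $0<f\le N$, there is a class $\mathcal C$ of relations on $N$ Boolean variables with

$$|\mathcal C|\le 2^{\,c_0W^r/f^{r-1}},$$

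such that every relation represented by an $r$-ary network with $V\log V\le W$ is a union of at most $2^f$ members of $\mathcal C$.

**Proof:** Let $V$ be the largest integer with $V\log V\le W$. If $V<2N$, no network qualifies. Otherwise, pad every qualifying network to weight exactly $V$ with one-valued hidden variables. Set $\Delta=r3^rV\log V/f\ge1$ and $L=rV\Delta^{r-1}$.

Let $\mathcal C$ consist of the relations represented by networks of weight $V$ with at most $L$ nogoods. Lemma 1, applied to the nogoods, gives the required union.

To count $\mathcal C$, number the points with the visible ones first and the points of each variable consecutive. There are at most $2^V$ divisions into variables and at most $(V^r+1)^L$ choices of nogoods. Hence

$$\log|\mathcal C|\le V+(r+1)L\log V=O\big((V\log V)^r/f^{r-1}\big).$$

□

## 4. The limits of sharing

### 4.1 Random tables

A sparse network has a short description, so it can certify only a small part of a random table. It then loses a constant factor in every block, and exponentially many sparse networks are needed to cover the product. This argument shows that a small network without spurious tuples misses nearly all of $\pi$.

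**Theorem 2:** There is a constant $0<\varepsilon\le1$ such that, for random tables, the following holds with probability at least $1-2^{-l\beta t/4}$. Every $r$-ary network with $V\log V\le\varepsilon E$ whose relation is contained in $\pi$ represents at most $2^{-M/2}|\pi|$ tuples. In particular, every $r$-ary network representing $\pi$ has weight

$$V\ge\varepsilon E/\lambda .\tag{2}$$

**Proof:** Apply Corollary 1 with $W=\varepsilon E$ and $f=M/2$. Since $E^r/M^{r-1}=l\beta t$, a small enough $\varepsilon$ gives $|\mathcal C|\le2^{l\beta t/4}$.

For $\sigma\in\mathcal C$, let $A_i(\sigma)$ be the set of $n$-tuples that occur, in some tuple of $\sigma$, in one of the $m$ blocks belonging to table $i$. Call $\sigma$ **large** if $\sum_i|A_i(\sigma)|\ge lt/2$. These notions do not depend on the tables.

If $\sigma\subseteq\pi$, then $A_i(\sigma)\subseteq\rho_i$ for every $i$. A fixed set of $a$ tuples lies in a random table with probability at most $(t/2^n)^a=2^{-\beta a}$. So a large $\sigma$ is contained in $\pi$ with probability at most $2^{-l\beta t/2}$. By the union bound, with probability at least $1-2^{-l\beta t/4}$ no large member of $\mathcal C$ is contained in $\pi$.

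Assume this event. Every $\sigma\in\mathcal C$ contained in $\pi$ then satisfies, by the inequality of arithmetic and geometric means,

$$|\sigma|\le\prod_{i=1}^l|A_i(\sigma)|^m\le(t/2)^{lm}=2^{-M}|\pi| .$$

The relation of the network is a union of at most $2^{M/2}$ such members, which proves the first assertion.

A network representing all of $\pi$ must therefore have $V\log V>\varepsilon E$. Either $V\ge E$ or $\log V\le\lambda$, and (2) follows in both cases. □

Counting networks directly gives only $V=\Omega((l\beta t)^{1/r})$. The quantity $E$ is larger by the factor $M^{1-1/r}$.

### 4.2 Arbitrary tables

For copies of one table there is also a bound that needs no randomness. A network with few *variables* for many copies can be converted into a circuit with few *wires* for one copy. Let $\mathrm{cs}(\rho)$ be the least size of a nondeterministic circuit of fan-in two that accepts $\rho$.

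**Theorem 3:** Let $\rho$ be any Boolean relation with $t\ge1$ tuples. Every $r$-ary network representing $\rho^m$ has weight $V$ satisfying

$$(V\log V)^r=\Omega\!\left(\frac{m^{r-1}\,\mathrm{cs}(\rho)}{\log 2t}\right).$$

**Proof:** Apply Lemma 1 with $\Delta=r3^rV\log V/m\ge1$. This expresses $\rho^m$ as a union of at most $2^m$ relations, each represented with weight $V$ and $O(V\Delta^{r-1})$ nogoods.

Let $R\subseteq\rho$ be nonempty. One of these relations contains at least $(|R|/2)^m$ tuples of $R^m$. Its projection on some block therefore contains at least half of $R$, and this projection is contained in $\rho$.

The projection is accepted by a nondeterministic circuit of size $O(V\Delta^{r-1})$. The circuit guesses a set of points. It checks that the set contains a point of every variable, that it contains no nogood, and that its points in the chosen block agree with the input.

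Start with $R=\rho$, and repeatedly replace $R$ by its uncovered part. After at most $\log 2t$ rounds nothing remains. The disjunction of the resulting circuits accepts exactly $\rho$. Hence $\mathrm{cs}(\rho)=O(V\Delta^{r-1}\log2t)$, which implies the claim. □

## 5. A decomposition scheme for repeated tables

### 5.1 A single table

We first reduce large domains to size $k$. The next lemma is a chain version of Dechter's simulation of one large hidden variable by small ones [4].

**Lemma 2:** Let $k\ge3$. In an $r$-ary network, a hidden variable with $K$ values can be replaced by $\lceil K/(k-2)\rceil\le1+3K/k$ hidden variables with at most $k$ values each, without changing the represented relation.

**Proof:** Distribute the old values among new variables $Z_1,\dots,Z_p$, at most $k-2$ to each. Give every $Z_i$ two further values, $\leftarrow$ and $\rightarrow$. Keep the old nogoods, with their points renamed. In addition, forbid $Z_1=\leftarrow$, forbid $Z_p=\rightarrow$, and forbid each pair $Z_i=\rightarrow,\ Z_{i+1}=\leftarrow$.

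In every solution some $Z_i$ holds an old value, and any such value gives a solution of the old network. Conversely, an old solution is extended by directing all arrows toward the variable that holds its value. □

Next we divide the index of a tuple among several variables. This is the familiar square-root arrangement of a table [3, 8], extended to arity $r$.

**Lemma 3:** A relation $B\subseteq\{0,1\}^n$ with $\tau\ge1$ tuples is represented by an $r$-ary network with $O(n+(n\tau)^{1/r}/k)$ hidden variables of at most $k$ values.

**Proof:** Let $q=\lceil(n\tau)^{1/r}\rceil$ and $p=\lceil q/n\rceil$, and write $[q]=\{1,\dots,q\}$. Since $q^{r-1}p\ge\tau$, there is a surjection $T:[q]^{r-1}\times[p]\to B$.

Introduce $Y_1,\dots,Y_{r-1}$ with domain $[q]$. For each visible variable $X_i$, introduce $Z_i=(c_i,b_i)$ with domain $[p]\times\{0,1\}$. Impose the constraints

$$c_i=c_1,\qquad b_i=X_i,\qquad b_i=T(Y_1,\dots,Y_{r-1},c_i)_i .$$

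Each involves at most $r$ variables, and together they represent $B$. The $n+r-1$ hidden variables have $O(q+n)$ values in total. Now apply Lemma 2. □

### 5.2 The general scheme

To handle $m$ copies, we spread the table over $2m$ smaller tables called **banks**. Each bank verifies one tuple.

**Theorem 4:** For every $\rho\subseteq\{0,1\}^n$ with $t\ge1$ tuples, and all $m\ge1$ and $k\ge3$,

$$U(\rho^m)=O\!\left(mn\log2m+\frac{m^{1-1/r}\,(nt\log 2mt)^{1/r}}{k}\right).$$

**Proof:** Let $D=\lceil\log 8mt\rceil$. Place each tuple of $\rho$ in $D$ banks, chosen independently and uniformly from $B_1,\dots,B_{2m}$. Consider the event that, for some $1\le a\le m$, some $a$ tuples have all their choices within some $a$ banks. Its probability is at most

$$\sum_{a=1}^m t^a(2m)^a\Big(\frac a{2m}\Big)^{Da}\le\sum_{a\ge1}4^{-a}<1 .$$

Fix a placement for which it does not occur. By Hall's theorem, any set of at most $m$ tuples of $\rho$ can be assigned to distinct banks containing them.

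For each nonempty bank, introduce a block $Q_j$ of $n$ Boolean hidden variables, and enforce $Q_j\in B_j$ by Lemma 3. Since $\sum_j|B_j|\le Dt$, concavity bounds the total number of these variables by

$$O\big(mn+m^{1-1/r}(nDt)^{1/r}/k\big).$$

Now require that every visible block equal some $Q_j$. This forces every visible block into $\rho$, and by the choice of the banks it permits every tuple of $\rho^m$.

To enforce the requirement, append the tag 0 to each $Q_j$ and the tag 1 to each visible block, and sort the resulting strings lexicographically. The requirement holds exactly when every string with tag 1 has a predecessor that agrees with it apart from the tag.

There are sorting networks for $3m$ items with $O(m\log2m)$ comparators [1]. So the test has a circuit of fan-in two with $O(mn\log2m)$ gates. Give each gate a Boolean hidden variable, enforce its truth table with $O(1)$ further variables by Lemma 3, and require the output to be 1. □

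**Proof of Theorem 1:** For (a), apply Theorem 4 to each of the $l$ tables. For (b), we always have $U(\pi)\ge lmn$. By (2) and the inequality $n\le\beta\lambda$,

$$U(\pi)\ge\frac{\varepsilon E}{k\lambda}\ge\frac{\varepsilon\,l\,m^{1-1/r}(nt)^{1/r}}{k\,\lambda^{1+1/r}} .$$

This fails with probability at most $2^{-l\beta t/4}\le2^{-n/4}$. Averaging the two lower bounds gives (b). □

Taking $m=1$ shows that Dechter's rule of separate hidden variables is optimal for random tables, up to logarithmic factors.

**Corollary 2:** For random tables, with probability at least $1-2^{-n/4}$,

$$U(\rho_1\times\cdots\times\rho_l)=\Omega\Big(\lambda^{-3}\sum_{i=1}^lU(\rho_i)\Big).$$

□

## 6. Networks of gates

The same obstruction appears in networks of units with unlimited fan-in, provided their thresholds are small.

A **$\theta$-circuit** is an acyclic circuit whose **signals** are visible inputs, hidden inputs and gates. A gate receives literals of distinct earlier signals, with positive integer weights. It outputs 1 when the weights of its true literals sum to at least its threshold, which is an integer between 1 and $\theta$. We may assume that no weight exceeds $\theta$.

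One literal is the output. The circuit represents the set of visible inputs for which some setting of the hidden inputs makes the output true. Its **size** $g$ is the number of signals. Negations are free, so the case $\theta=1$ is that of nondeterministic AND/OR/NOT circuits of unbounded fan-in and depth.

The proof of the next lemma adapts Schuler's method for shortening clauses [11].

**Lemma 4:** For every $\theta$, Corollary 1 holds for $\theta$-circuits, with $r=2$ and with $V\log V$ replaced by $\sqrt\theta\,g\log(2\theta g)$. The constant does not depend on $\theta$.

**Proof:** Pad the circuit with unused hidden inputs to the largest permitted size $g$. Put $\Delta=\lceil\theta g\log(2g)/f\rceil$. Let $z$ be an assignment to all signals that obeys the gates and makes the output true. We construct a **record** of conditions satisfied by $z$.

Initially no signal is fixed, and the record says only that the output is true. Process the gates in order. While the current gate $u$ has at least $\Delta$ unfixed input signals, examine the first $\Delta$ of them.

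- If at least $\theta$ of their literals are true under $z$, record the condition "$u=1$, and at least $\theta$ of these $\Delta$ literals are true". Then proceed to the next gate.
- Otherwise, fix these $\Delta$ signals and record their values. Call this a **fixing step**.

If fewer than $\Delta$ unfixed inputs remain, record the equation of $u$ with the fixed inputs replaced by their values, and proceed to the next gate.

Any assignment satisfying the record obeys all the gates and makes the output true. The circuit's relation is therefore the union, over its records, of their projections on the visible inputs.

There are at most $g/\Delta$ fixing steps. Each is specified by a gate and a set of fewer than $\theta$ true literals, which gives at most $g(g+1)^{\theta-1}$ possibilities. For a given circuit, the list of fixing steps determines the record. So the circuit has at most $(g+1)^{\theta g/\Delta}\le2^f$ records.

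Finally, a record can be written down without reference to the circuit. It consists of a partial assignment, an output literal, and one condition per gate with at most $\Delta$ weighted literals. This takes $O(g\Delta\log(2\theta g))=O(W^2/f)$ bits. Let $\mathcal C$ consist of the projections of all such records. □

The proof of Theorem 2 used networks only through Corollary 1. It therefore gives the following result.

**Theorem 5:** There is an absolute constant $\varepsilon>0$ such that, for each $\theta$ and for random tables, with probability at least $1-2^{-l\beta t/4}$ every $\theta$-circuit representing $\pi$ satisfies

$$\sqrt\theta\,g\log(2\theta g)>\varepsilon\,l\sqrt{m\beta t}.$$

□

A smallest CNF encoding with $q$ clauses may be assumed to have at most $q$ auxiliary variables [8, Proposition 30]. It is then a 1-circuit of size at most $N+2q+1$. So with the same probability, every CNF encoding of $\pi$, with clauses of any width, satisfies

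$$N+2q+1=\Omega\big(l\sqrt{m\beta t}/\lambda\big).$$

In particular, for $t=2^{n-1}$ and $m\le2^n/n^5$, almost every table needs $\Omega(\sqrt{m2^n}/n)$ clauses for $m$ copies. This matches the construction of [8] up to a factor polynomial in $n$.

For AND/OR/NOT circuits the bound can be attained without hidden inputs. We thus obtain the counterpart of Uhlig's theorem for unbounded fan-in, where mass production is no longer free.

**Theorem 6:** Let $1\le m\le2^n$. For every $\varphi:\{0,1\}^n\to\{0,1\}$, the map $(x_1,\dots,x_m)\mapsto(\varphi(x_1),\dots,\varphi(x_m))$ is computed by a deterministic AND/OR/NOT circuit of unbounded fan-in and size $n^{O(1)}\sqrt{m2^n}$. For a $1-o(1)$ fraction of all $\varphi$, every such circuit has size $\Omega(\sqrt{m2^n}/n)$.

**Proof:** For the lower bound, let $\rho$ be the set on which $\varphi$ takes its less frequent value, taking the value 1 in case of a tie. Given its size $t$, this set is uniformly distributed. With probability $1-o(1)$ we have $2^{n-2}\le t\le2^{n-1}$. One more gate turns a circuit for the map into a circuit for $\rho^m$, and Theorem 5 applies.

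For the upper bound we use two standard operations on an array of $A$ cells and a list of $m$ addresses: marking the addressed cells, and fetching their contents. Each costs $(A+m)\,\mathrm{polylog}(A+m)$ gates for one-bit cells. One sorts cells and requests together by address, passes information between neighbours with equal addresses, and sorts back.

Arrange the truth table in $R$ rows and $b=2^n/R$ columns, where $R$ is the least power of two with $R\ge\sqrt{m2^n}$. Then $mb\le R\le2^n$. Mark the at most $m$ requested rows.

A map from rows to $256m$ buckets **isolates** a row of a set $S$ if no other row of $S$ shares its bucket. Let $|S|=a\le m$. If a map isolates fewer than half of the rows of $S$, then at least $a/4$ of them fall in a bucket occupied by an earlier row of $S$. For a random map this has probability at most $2^a256^{-a/4}=2^{-a}$. Since $\sum_{a\ge1}R^a2^{-a(n+2)}<1$, there are $n+2$ maps such that, for every such $S$, one of them isolates at least half of $S$.

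Perform one round with each of these maps. In a round, every isolated marked row is **served** and unmarked. Each bucket has $b$ OR gates, one per column. The gate for a column receives the "served in this round" bits of those rows of the bucket that have a 1 in that column. The bucket thus outputs the row it serves. A round uses $O(R+mb)=O(R)$ gates.

Isolation persists when other rows are unmarked, so a pass through all the maps at least halves the marked set. After $\lfloor\log m\rfloor+1$ passes every requested row has been served. With $O(n)$ further OR gates per row, compute the round and bucket in which it was served. For each input $x_i$, fetch this information for its row, and then fetch the bit for its column from that round and bucket. The total size is $n^{O(1)}R$. □

## 7. Examples

**Example 1: automata.** Consider the constraint that a binary word of length $L$ is accepted by a given automaton with at most $e$ transitions [10]. The direct encoding gives each position its own state variable. For $e\ge4$ and $L\ge\log e$, the worst-case value of $U$ is

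$$L+\frac{L^{1-1/r}e^{1/r}}{k},$$

up to a factor polylogarithmic in $Le$. This holds for both deterministic and nondeterministic automata.

For the upper bound, write the transitions as a table of tuples with $O(\log e)$ bits, and apply Theorem 4 to $L$ copies of it. Equate the states shared by consecutive transitions. Enforce the initial and accepting states by Lemma 3.

For the lower bound, let $n=\lfloor\log e\rfloor-1$ and $m=\lfloor L/n\rfloor$. Choose a table $\rho$ with $2^{n-1}$ tuples for which (2) holds with $l=1$. Take its prefix tree, identify the leaves with the root, and make every state accepting. This deterministic automaton has fewer than $e$ transitions. Its accepted words of length $L$, projected on the first $mn$ positions, form $\rho^m$, so (2) applies.

**Example 2: parity checks.** The method also applies to relations that are not products. Let $n$ be even, and let $A$ be a uniformly random $(n/2)\times n$ matrix over GF(2). With probability at least $1-2^{-n^2/16}$, every $r$-ary network for the relation $\{x:Ax=0\}$ has weight

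$$V=\Omega\big(n^{1+1/r}/\log n\big).\tag{3}$$

To prove this, apply Corollary 1 with $f=n/8$ and $W=\varepsilon n^{1+1/r}$, choosing $\varepsilon$ so that $|\mathcal C|\le2^{n^2/16}$. A member of $\mathcal C$ that spans at least $n/4$ dimensions lies in the kernel of $A$ with probability at most $2^{-n^2/8}$. So, with the stated probability, every member contained in the kernel has fewer than $2^{n/4}$ tuples. A union of $2^{n/8}$ such members cannot cover the kernel, which has at least $2^{n/2}$ tuples. This proves (3).

For fixed $k$, (3) also bounds the number of hidden variables. In particular, a 3-CNF encoding of a random parity system needs $\Omega(n^{4/3}/\log n)$ auxiliary variables, however many clauses it uses. Counting gives nothing here, since the matrix has only $n^2/2$ bits.

Using Lemma 4 in place of Corollary 1 gives $\Omega(n^{3/2}/\log n)$ for the size of AND/OR/NOT circuits, and for the number of clauses in CNF encodings of any width.

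**Example 3: one threshold unit.** Fix a matrix $A$ satisfying (3). For each row $i$, add $\lceil\log n\rceil$ visible bits that encode an integer $u_i$. Over the integers, put

$$d_i=\sum_jA_{ij}x_j-2u_i,\qquad S=\sum_i(4n)^i\,d_i .$$

Since $|d_i|<4n$, we have $S=0$ exactly when every $d_i$ is zero. Thus $Ax=0$ over GF(2) if and only if some choice of the $u_i$ satisfies both $S\ge0$ and $S\le0$.

These two conditions are linear threshold relations on $N=\Theta(n\log n)$ bits. Joining networks for them, and hiding the bits of the $u_i$, gives a network for the kernel of $A$. By (3), one of the two relations needs weight

$$\Omega\big(N^{1+1/r}/\log^{2+1/r}N\big).$$

So a single perceptron, with large weights, can require $N^{3/2-o(1)}$ hidden variables of bounded domain size in a binary constraint network. By the circuit version of Example 2, a single such constraint can likewise require $N^{3/2-o(1)}$ clauses in every CNF encoding.

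## 8. Conclusions

We have determined, up to logarithmic factors, the number of variables needed for products of typical tables, for every fixed constraint arity and every domain size $k\ge3$. Unrelated random tables need essentially separate hidden variables. Copies of one large random table can share them, at a cost that grows as $m^{1-1/r}$. The number of available links is therefore not a sufficient measure of what a network can express. It also matters how much of the stored information must be used at once.

Three limitations remain. Our superlinear lower bounds concern random relations, relations derived from them, or relations already known to be hard for circuits; they exhibit no explicit hard relation. We have no matching upper bounds in Examples 2 and 3. Finally, Theorem 5 weakens by a factor $\sqrt\theta$ as thresholds grow. Units with large thresholds can check parity systems with near-linear size, so the covering of section 3 cannot hold for them in the same form. Our results do not settle whether majority gates, or parity gates, allow unrelated tables to share their hidden units.
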